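# The exact price of coefficient-based regularization in least square ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least square ranking can be regularized by an RKHS norm (LSRRank) or by the $\ell_2$ norm of the kernel coefficients (CLSRRank). We compare the two on the same distribution with the same bounded Mercer kernel, for bounded labels whose conditional variance is bounded below. Suppose that LSRRank with $m$ samples and parameter $\lambda$ has expected excess risk at most $\varepsilon\gtrsim1/m$. We prove that the worst-case excess risk of optimally tuned, unclipped CLSRRank is then of exact order $\min\{1,\varepsilon(1+1/(m\lambda^2))\}$. Three points and a Gaussian kernel attain this order. In particular, over the unit ball of a Gaussian RKHS on the disc and all input distributions, CLSRRank has rate $m^{-1/2}$, while LSRRank achieves $(\log m)^2/m$. A second example, in dimension growing with $m$, separates the methods in misranking error. Constraining the coefficients to sum to zero restores a constant-factor comparison for $\lambda\ge64/m$.

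**Keywords:** Ranking; Coefficient regularization; Lower bound; Risk comparison; Leave-one-out analysis

## 1. Introduction

Kernel ranking algorithms usually penalize the norm of a reproducing kernel Hilbert space (RKHS) [2–4]. Chen, Pan and Li [1] asked whether other regularizers may suit ranking. They proposed CLSRRank, which penalizes the squared coefficients of a kernel expansion, and bounded its generalization error by covering numbers.

For regression, this penalty is known to perform well. It attains minimax rates under source and capacity conditions, and it saturates later than kernel ridge regression [5–7]. Other alternatives to ridge regression are within a constant factor of it on every problem in a large class. This is known for principal component regression in fixed design [8] and for gradient descent in well-specified designs with independent sub-Gaussian coordinates [9]; see also [10]. These results raise two questions about [1].

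- **Rates.** Can the analysis of CLSRRank be sharpened to give the rates of RKHS-norm ranking?
- **Comparison.** If LSRRank performs well on a given distribution, how well must CLSRRank perform on it?

The regression results do not settle these questions. The pairwise loss ignores constants, which forces the coefficients of LSRRank to sum to zero. CLSRRank has no such constraint. It therefore uses one additional direction and is not a spectral filter of the matrix that defines LSRRank. We determine the worst-case cost of this direction. Throughout, the kernel is a bounded Mercer kernel, so that both methods are defined, and the labels are bounded.

- When the noise variance is bounded below, CLSRRank loses at most a factor of order $1+1/(m\lambda^2)$, apart from an additive $1/m$ in the risk of LSRRank. This order is exact (Theorems 1 and 2, Corollary 1). The lower bound allows tuning with hindsight. It also covers $\ell_q$ penalties with $q>1$ and the elastic net.
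- For a fixed Gaussian kernel and a source condition of order $\gamma\le1/2$, the worst-case rate of unclipped CLSRRank is exactly $m^{-\gamma}$. LSRRank achieves $m^{-2\gamma}$ up to logarithms (Corollary 2).
- In high dimension, CLSRRank can have constant excess misranking error for every parameter while LSRRank has error $O(1/m)$. Clipping does not help (Theorem 3).
- Under the same noise condition, a zero-sum constraint removes the loss for $\lambda\ge64/m$ (Theorem 4). It can also remove a gain of order $m$ (Proposition 1).

The hard distributions depend on $m$, as is usual for worst-case bounds. Our upper bounds build on the leave-one-out method [11,12]. The relation between offsets and centered kernels is studied in [13].

Section 2 describes the algorithms. Section 3 proves the sharp comparison, Section 4 treats misranking and the zero-sum constraint, and Section 5 concludes.

## 2. Least square ranking with two regularizers

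Let $\mathcal X$ be a compact metric space and $\rho$ a distribution on $\mathcal X\times[0,1]$, with regression function $f_\rho$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, and put $K_x=K(\cdot,x)$. The risk $\mathcal E(f)=\mathbb E(y-y'-f(x)+f(x'))^2$ has excess
$$\mathcal D(f)=\mathcal E(f)-\mathcal E(f_\rho)=2\operatorname{Var}_x(f(x)-f_\rho(x)).$$
The upper bounds use the noise condition
$$\operatorname{Var}(y\mid x)\ge\sigma^2>0\quad\text{almost surely}.\tag{1}$$
The letters $c,C,m_0$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

Given an i.i.d. sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$, let
$$\mathcal E_{\mathbf z}(f)=\frac1{m^2}\sum_{j,k}(y_j-y_k-f(x_j)+f(x_k))^2=\frac2m\min_b\sum_j(y_j-f(x_j)-b)^2 .$$
LSRRank returns the minimizer $\tilde f_\lambda$ of $\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2$ over the RKHS. CLSRRank returns $f_\mu=\sum_j\alpha_jK_{x_j}$, where $\alpha$ minimizes $\mathcal E_{\mathbf z}(f)+\mu m\|\alpha\|^2$. Put $\Lambda=m\lambda/2$ and $\Theta^2=m^2\mu/2$. The two objectives are equivalent to
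$$\sum_j(y_j-f(x_j)-b)^2+\Lambda\|f\|_K^2,\qquad \sum_j(y_j-f(x_j)-b)^2+\Theta^2\|\alpha\|^2.\tag{2}$$
The choice $\mu=\lambda^2/2$ corresponds to $\Theta=\Lambda$. We write $f^0_\mu$ for CLSRRank with the additional constraint $\sum_j\alpha_j=0$.

For a sample of any size $n$, let $\mathbf K$ be the Gram matrix, $P=I-\mathbf1\mathbf1^T/n$ and $A=P\mathbf KP$. Then $A\succeq0$ and $A_{jj}\le4$.

**Lemma 1.** *Let $\zeta\ne0$ with $\operatorname{Re}\zeta\ge0$, and put $G(\zeta)=\zeta(A+\zeta I)^{-1}P$. The system*
$$(\mathbf K+\zeta I)\alpha+b\mathbf1=y,\qquad \mathbf1^T\alpha=0\tag{3}$$
*has a unique solution, and $\zeta\alpha=G(\zeta)y$. For $\zeta=\Lambda$ it gives LSRRank, whose residual vector is $r=\Lambda\alpha$. For $\zeta=\mathrm i\Theta$, its real part gives the coefficients of $f^0_\mu$.*

*Let $(\alpha^{(j)},b^{(j)})$ solve (3) without the $j$th observation, padded by $\alpha^{(j)}_j=0$. Put $c_j=y_j-(\mathbf K\alpha^{(j)})_j-b^{(j)}$. Then*
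$$\zeta(\alpha-\alpha^{(j)})=c_jG(\zeta)e_j,\qquad G(\zeta)_{jj}\,c_j=(G(\zeta)y)_j.\tag{4}$$

**Proof.** Applying $P$ to (3) gives $(A+\zeta I)\alpha=Py$. The optimality conditions of LSRRank are $\Lambda f=\sum_jr_jK_{x_j}$ and $\sum_jr_j=0$, which is (3) with $\zeta=\Lambda$. The coefficients of $f^0_\mu$ minimize $\|Py-A\alpha\|^2+\Theta^2\|\alpha\|^2$. They equal $A(A^2+\Theta^2I)^{-1}Py=\operatorname{Re}(A+\mathrm i\Theta I)^{-1}Py$. Finally, $(\alpha^{(j)},b^{(j)})$ solves (3) with $y-c_je_j$ in place of $y$, which gives (4). ∎

We abbreviate $G=G(\Lambda)$, so that $0\preceq G\preceq I$.

## 3. Comparison of generalization errors

### 3.1. Upper bound

All three estimators are linear in the labels. Each is the sum of a *noiseless run*, with labels $f_\rho(x_j)$, and a *noise run*, with labels $\xi_j=y_j-f_\rho(x_j)$. Hence $\mathbb E\mathcal D$ is twice the sum of two terms. The *bias* is $\mathbb E\operatorname{Var}_x(f-f_\rho)$ for the noiseless run, and the *variance* is $\mathbb E\operatorname{Var}_x(f)$ for the noise run.

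Let $B$ be the bias of $\tilde f_\lambda$. For the $m$-point sample, put
$$\Gamma_{jk}=\operatorname{Cov}_x(K_{x_j}(x),K_{x_k}(x)),\qquad V=\operatorname{tr}\big(\Gamma(A+\Lambda I)^{-2}P\big).$$
Lemma 1 and (1) give
$$\mathbb E\mathcal D(\tilde f_\lambda)\ge2B+2\sigma^2\mathbb EV.\tag{5}$$
The next two lemmas bound sample quantities by $B$ and $V$.

**Lemma 2.** *The residual of the noiseless LSRRank run on $m$ points satisfies $\mathbb E\|r\|^2\le mB$.*

**Proof.** Let $f,f'$ be noiseless runs on independent samples, with residuals $r,r'$. Let $e$ be the centered vector of values of $f_\rho-f'$ on the first sample, and define $e'$ symmetrically. The optimality conditions give
$$0\le\Lambda\|f-f'\|_K^2=\langle r,e-r\rangle+\langle r',e'-r'\rangle .$$
Hence $\|r\|^2+\|r'\|^2\le\|e\|^2+\|e'\|^2$. By independence, $\mathbb E\|e\|^2=(m-1)B$. ∎

**Lemma 3.** *For a sample of size $n$, let $\mathcal N_n=\operatorname{tr}A^2(A+\Lambda I)^{-2}$. Then*
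$$\mathbb E\mathcal N_{m+1}\le1+2m\,\mathbb EV+4m/\Lambda^2 .$$

**Proof.** Put $\phi_x=K_x-\mathbb EK_x$ and $T=\mathbb E\,\phi_x\otimes\phi_x$. For the first $m$ points, let $\hat T=\sum_j(\phi_{x_j}-\bar\phi)\otimes(\phi_{x_j}-\bar\phi)$, where $\bar\phi$ is the sample mean. This operator has the same nonzero eigenvalues as $A$. With $U=\hat T(\hat T+\Lambda I)^{-2}$,
$$V=\operatorname{tr}(TU),\qquad\mathcal N_m=\operatorname{tr}(\hat TU),\qquad\|U\|_{HS}^2\le\mathcal N_m/\Lambda^2 .$$
Let $E=\sum_j\phi_{x_j}\otimes\phi_{x_j}-mT$. Then $\hat T-mT\preceq E$, so
$$\mathcal N_m-mV\le\|E\|_{HS}\sqrt{\mathcal N_m}/\Lambda\le\tfrac12\mathcal N_m+\|E\|_{HS}^2/(2\Lambda^2).$$
Moreover $\mathbb E\|E\|_{HS}^2\le m\mathbb E\|\phi_x\|_K^4\le4m$. Adding a point changes $\hat T$ by a positive operator of rank at most one, so eigenvalue interlacing gives $\mathcal N_{m+1}\le\mathcal N_m+1$. ∎

In the rest of this subsection we use $n=m+1\ge16$ points and keep $\Lambda\ge32$ fixed. Deleting any one point gives a copy of the $m$-sample estimator, and the deleted point is an independent test point.

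**Lemma 4.** *Let $r$ be the noiseless LSRRank residual on $n$ points, and $r^{(j)}$ the residual after deleting point $j$. Then*
$$G_{jj}\ge13/16,\qquad\|r^{(j)}\|^2\le6\|r\|^2,\qquad\mathbb E\|r\|^2\le3mB .$$

**Proof.** Since $G=P-A(A+\Lambda I)^{-1}$, we have $G_{jj}\ge1-1/n-4/\Lambda\ge13/16$. Pad $r^{(j)}$ by zero. By (4) and $G^2\preceq G$,
$$\|r-r^{(j)}\|^2\le r_j^2/G_{jj}\le2r_j^2 .$$
This gives the second claim, and also $\|r\|^2\le2\|r^{(j)}\|^2+4r_j^2$. Average the latter inequality over $j$ and apply Lemma 2. ∎

**Theorem 1.** *Assume (1), $m\ge15$ and $\lambda\ge64/m$. Put $\varepsilon=\mathbb E\mathcal D(\tilde f_\lambda)$. Then*
$$\mathbb E\mathcal D(f_{\lambda^2/2})\lesssim\Big(1+\frac1{m\lambda^2}\Big)\Big(\varepsilon+\frac1m\Big)+\frac\varepsilon{\sigma^2}.$$

**Proof.** Put $q=m/\Lambda^2=4/(m\lambda^2)$.

*Step 1: fewer than eight points have large leverage.* For $w=(\alpha,b)\in\mathbb R^n\times\mathbb R$, define
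$$p_j(w)=(\mathbf K\alpha)_j+b,\qquad N(w)^2=\sum_jp_j(w)^2+\Lambda^2\|\alpha\|^2,\qquad h_j=\max_{w\neq0}\frac{p_j(w)^2}{N(w)^2}.$$
The $h_j$ are the diagonal entries of the hat matrix of CLSRRank,
$$H=\frac{\mathbf1\mathbf1^T}n+M(M+\Lambda^2I)^{-1},\qquad M=P\mathbf K^2P=A^2+\frac{(P\mathbf K\mathbf1)(P\mathbf K\mathbf1)^T}n .$$
Let $H^0$ be the same matrix with $A^2$ in place of $M$. Since $t^2/(t^2+\Lambda^2)\le t/(2\Lambda)$,
$$H^0_{jj}\le1/n+2/\Lambda\le1/8.\tag{6}$$
The difference $H-H^0$ is positive semidefinite, with rank at most one and norm at most one. Thus fewer than eight indices have $h_j>1/4$. Call these *exceptional*. Also, $t^2+\Lambda^2\ge(t+\Lambda)^2/2$ gives
$$\operatorname{tr}H\le2+2\mathcal N_n.\tag{7}$$

*Step 2: bias.* Use noiseless labels. Let $F$ be the CLSRRank objective (2) on $n$ points, with minimizer $w^*=(\alpha^*,b^*)$. Then $F(w)=F(w^*)+N(w-w^*)^2$. The LSRRank coefficients $r/\Lambda$ are a competitor, so $F(w^*)\le2\|r\|^2$.

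Let $w^{(j)}=(\alpha^{(j)},b^{(j)})$ now denote the padded CLSRRank solution without point $j$. Put
$$u_j=y_j-p_j(w^{(j)}),\qquad v_j=y_j-p_j(w^*).$$
The vector $w^{(j)}$ minimizes $F(w)-(y_j-p_j(w))^2$ subject to $\alpha_j=0$. Compare it with $w^*-\alpha_j^*(e_j,0)$ and use $N(e_j,0)^2\le n+\Lambda^2$. This yields
$$N(w^{(j)}-w^*)^2\le u_j^2+(n+\Lambda^2)(\alpha_j^*)^2 .$$
If $j$ is not exceptional, then $|u_j-v_j|\le\frac12N(w^{(j)}-w^*)$, and therefore
$$|u_j|\le2|v_j|+\sqrt{n+\Lambda^2}\,|\alpha^*_j| .$$
The sum of $u_j^2$ over these indices is at most $(8+2n/\Lambda^2)F(w^*)$.

For an exceptional $j$, the intercept $b^{(j)}$ is the mean of $y_k-(\mathbf K\alpha^{(j)})_k$ over $k\ne j$. Hence $|u_j|\le1+2\sqrt m\|\alpha^{(j)}\|$. Comparison with LSRRank on the reduced sample gives
$$\Lambda^2\|\alpha^{(j)}\|^2\le2\|r^{(j)}\|^2\le12\|r\|^2 .$$
Altogether $\sum_ju_j^2\lesssim1+(1+q)\|r\|^2$. The bias is at most $\mathbb Eu_n^2$. By exchangeability and Lemma 4, it is $\lesssim1/m+(1+q)B$.

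*Step 3: variance.* Consider the noise run without point $j$. Let $Z$ be its design matrix, including the intercept column, and let $Q=Z^TZ+\Lambda^2\operatorname{diag}(I,0)$. Its prediction at $x_j$ is $\varphi^TQ^{-1}Z^T\xi$, where $\varphi$ is the feature vector of $x_j$. Since $\mathbb E(\xi_k^2\mid x_k)\le1/4$, the conditional second moment of this prediction is at most
$$\tfrac14\varphi^TQ^{-1}\varphi\le\tfrac14\ell_j,\qquad \ell_j:=\max_{w\ne0}\frac{p_j(w)^2}{N(w)^2-p_j(w)^2}=\frac{h_j}{1-h_j}.$$
Indeed, $\varphi^TQ^{-1}\varphi$ is the same maximum restricted to $\alpha_j=0$.

For nonexceptional indices, $\ell_j\le4h_j/3$. For every index,
$$|p_j(w)|\le2\sqrt n\|\alpha\|+\Big(\frac1m\sum_{k\ne j}p_k(w)^2\Big)^{1/2},$$
so $\ell_j\le4n/\Lambda^2+1/m$. By (7) and Lemma 3, $\mathbb E\sum_j\ell_j\lesssim1+q+m\mathbb EV$. The variance is thus $\lesssim(1+q)/m+\mathbb EV$.

Adding the two terms and applying (5) completes the proof. ∎

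### 3.2. Matching lower bound

The hard distribution has two nearly identical inputs of unequal frequency and one rare input. Separating the first two requires large coefficients. The penalty gives these coefficients a large sum, which the training loss cannot see but which changes the score of the rare input.

**Theorem 2.** *Let $K(x,x')=e^{-\|x-x'\|^2}$ on the closed unit disc in $\mathbb R^2$. For $m\ge m_0$ and $0<\theta\le1/4$, there is a distribution on three inputs, with binary labels and $\sigma^2=3/16$, such that:*

*(i) for every $\lambda>0$,*
$$\mathbb E\mathcal D(\tilde f_\lambda)\le C\Big(\frac{\theta^2}{1+1/(m\lambda^2)}+\frac1m\Big);$$

*(ii) with probability at least $1/4$, $\mathcal D(f_\mu)\ge\theta^2/1280$ simultaneously for all $\mu>0$.*

*Part (ii) also holds if $\|\alpha\|^2$ is replaced by $\sum_j\psi(\alpha_j)$, for any even, strictly convex $\psi$.*

**Proof.** Put $\eta=m^{-1/2}$. Take $x^\pm=(0,\pm\tau)$ and $x^0=(1,0)$, where $e^{-4\tau^2}=1-2\eta$. Then $k_0:=K(x^0,x^\pm)\le1/2$. Give $x^+,x^-,x^0$ the masses
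$$\tfrac34(1-1/m),\qquad\tfrac14(1-1/m),\qquad1/m .$$
Set $s(x^\pm)=\pm1$, $s(x^0)=0$ and $f_\rho=\frac12+\theta s$. Write $s_j=s(x_j)$, and let $n_+,n_-,n_0$ be the sample counts. For a score $f$, put
$$t=\tfrac12(f(x^+)-f(x^-)),\qquad g=f(x^0)-\tfrac12(f(x^+)+f(x^-)).$$

(i) By Lemma 1, $\tilde f_\lambda$ lies in the span of the orthogonal functions
$$d_1=K_{x^+}-K_{x^-},\qquad d_2=K_{x^0}-\tfrac12(K_{x^+}+K_{x^-}).$$
On this span, $\|f\|_K^2=t^2/\eta+g^2/\|d_2\|_K^2$. After a shift of the intercept, the fitted values are $b\pm t$ and $b+g$.

Minimize (2) over $g$. The minimizer is zero if $n_0=0$. Otherwise $|g|\le|\bar y_0-b|$, where $\bar y_0$ is the mean label at $x^0$. What remains is ridge regression of $y_j$ on $s_j$ with an intercept. Its weights $\omega_j\in(0,1]$ depend only on the inputs and equal one at $x^\pm$. With $\bar s$ the weighted mean,
$$t=\frac{\sum_j\omega_j(s_j-\bar s)y_j}{S+\Lambda/\eta},\qquad S=\sum_j\omega_j(s_j-\bar s)^2 .$$
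Since $|(s_j-s_k)(y_j-y_k)|\le(s_j-s_k)^2$, we have $|t|\le1$. It follows that $b\in[-1,2]$ and $|g|\le2$. Thus
$$\mathcal D(\tilde f_\lambda)\le2(t-\theta)^2+8/m .$$
Outside an event of probability $Ce^{-cm}$, both $n_\pm\ge m/8$, and then $S\ge m/4$. Conditionally on such inputs, $t$ has variance at most $1/m$ and bias at most $2\theta\lambda/(\eta+2\lambda)$. This proves (i).

(ii) The event $\{n_0=0,\ \Delta:=n_+-n_-\ge m/4\}$ has probability tending to $1/e$. On it, put $a=\sum_j\alpha_j$ and $d=\sum_js_j\alpha_j$. Then
$$f(x^\pm)=(1-\eta)a\pm\eta d,\qquad f(x^0)=k_0a .$$
The empirical risk depends on $\alpha$ only through $d$. By Jensen's inequality,
$$\sum_j\psi(\alpha_j)=\sum_j\psi(s_j\alpha_j)\ge m\psi(d/m),$$
with equality only if $\alpha_j=s_jd/m$ for all $j$. Every minimizer therefore has $a=d\Delta/m$. Since $t=\eta d$,
$$|g|=(1-\eta-k_0)|a|\ge\sqrt m\,|t|/16 .$$
Let $\delta=f-f_\rho$. Then $\delta(x^+)-\delta(x^-)=2(t-\theta)$, and at least one of $|\delta(x^0)-\delta(x^\pm)|$ is at least $|g|$. Both $x^\pm$ have mass at least $1/5$, so
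$$\mathcal D(f)=\mathbb E(\delta(x)-\delta(x'))^2\ge\frac8{25}(t-\theta)^2+\frac{t^2}{640}\ge\frac{\theta^2}{1280}.\qquad∎$$

Let $\Psi(m,\lambda,\varepsilon)$ be the supremum of $\inf_\mu\mathbb E\mathcal D(f_\mu)$ over all $(\mathcal X,K,\rho)$ as in Section 2 that satisfy (1) with $\sigma^2=3/16$ and $\mathbb E\mathcal D(\tilde f_\lambda)\le\varepsilon$.

**Corollary 1.** *There is an absolute constant $C_0\ge1$ such that, for $m\ge m_0$, $\lambda>0$ and $C_0/m\le\varepsilon\le1$,*
$$\Psi(m,\lambda,\varepsilon)\asymp\min\Big\{1,\ \varepsilon\Big(1+\frac1{m\lambda^2}\Big)\Big\}.$$

**Proof.** Letting $\mu\to\infty$ gives $\Psi\le1/2$. This suffices for $\lambda<64/m$, because then $\varepsilon/(m\lambda^2)\ge64^{-2}$. For larger $\lambda$, also apply Theorem 1. For the lower bound, take $C\ge1$ from Theorem 2, $C_0=2C$, and
$$\theta^2=\min\{1/16,\ \varepsilon(1+1/(m\lambda^2))/(2C)\}.\qquad∎$$

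### 3.3. Learning rates

Let $L_K$ be the integral operator of $K$ on $L^2(\rho_{\mathcal X})$. Let $\mathcal P_\gamma$ consist of the distributions, with arbitrary marginal, that satisfy (1) with $\sigma^2=3/16$ and
$$f_\rho-\tfrac12=L_K^\gamma g_\rho,\qquad\|g_\rho\|_{L^2}\le1 .$$
For $\gamma=1/2$, this places $f_\rho-\frac12$ in the unit ball of the RKHS.

**Corollary 2.** *For the kernel of Theorem 2, $0<\gamma\le1/2$ and $m\ge m_0$,*
$$\inf_\mu\sup_{\rho\in\mathcal P_\gamma}\mathbb E\mathcal D(f_\mu)\asymp m^{-\gamma},\qquad\sup_{\rho\in\mathcal P_\gamma}\mathbb E\mathcal D(\tilde f_{64/m})\lesssim m^{-2\gamma}+\frac{(\log m)^2}m .$$

**Proof.** In the example of Theorem 2,
$$h:=f_\rho-\tfrac12=\frac\theta{2\eta}(K_{x^+}-K_{x^-})$$
on the support. Hence $\|h\|_{L^2}\le\theta$ and $\|L_K^{-1}h\|_{L^2}\le2\theta/\eta$. Hölder's inequality gives $\|L_K^{-\gamma}h\|_{L^2}\le2\theta\eta^{-\gamma}$. The choice $\theta=\eta^\gamma/4$ proves the lower bound.

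For the upper bounds, take any $\rho\in\mathcal P_\gamma$ and $\lambda\ge64/m$, and use $n=m+1$ points. The function $f=L_K(L_K+\lambda I)^{-1}h$, with $h=f_\rho-\frac12$, satisfies $\|f-h\|_{L^2}^2+\lambda\|f\|_K^2\le\lambda^{2\gamma}$. Using it as a competitor in (2) gives $\mathbb E\|r\|^2\le n\lambda^{2\gamma}$. By (4) and Lemma 4, $B\le2\lambda^{2\gamma}$.

By (4), the noise run without point $j$ predicts $-\sum_{k\ne j}G_{jk}\xi_k/G_{jj}$. Its conditional second moment is at most $(1-G_{jj})/3$. Therefore
$$\mathbb E\mathcal D(\tilde f_\lambda)\lesssim\lambda^{2\gamma}+\frac{1+\mathbb E\operatorname{tr}A(A+\Lambda I)^{-1}}m.\tag{8}$$
The trace is at most $n/\Lambda$. With $\lambda=m^{-1/2}$, (8) and Theorem 1 give $\mathbb E\mathcal D(f_{1/(2m)})\lesssim m^{-\gamma}$.

Finally, expand
$$K(x,x')=e^{-\|x\|^2-\|x'\|^2}\sum_{l\ge0}\frac{(2\langle x,x'\rangle)^l}{l!}.$$
For some $k\lesssim\log m$, the terms with $l\ge k$ form a positive semidefinite kernel bounded by $1/m$. The other terms have total rank at most $k^2$. By Weyl's inequalities, the trace in (8) is at most $k^2+n/(m\Lambda)$. Take $\lambda=64/m$. ∎

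Thus no refinement of the covering number analysis can give unclipped CLSRRank a rate better than $m^{-\gamma}$ on this class.

## 4. Misranking error and the sum of the coefficients

### 4.1. A failure that survives clipping

Theorem 2 relies on a large score at a point of mass $1/m$, so it gives no comparable bound for clipped scores. We now give an example in which the order itself is wrong.

Charge $|y-y'|$ for a reversed pair and half of this for a tie, as in [2]. The excess of this risk is
$$\mathcal M(f)=\mathbb E\Big[|f_\rho(x)-f_\rho(x')|\Big(1_{\{(f_\rho(x)-f_\rho(x'))(f(x)-f(x'))<0\}}+\tfrac121_{\{f(x)=f(x')\}}\Big)\Big].$$

**Theorem 3.** *For $m\ge m_0$, there is a distribution on the unit sphere of $\mathbb R^{m^3+2}$, with binary labels and $\sigma^2=3/16$, such that the following hold for $K(x,x')=e^{-\|x-x'\|^2}$.*

*(i) For all sufficiently small $\lambda>0$, $\mathbb E\mathcal D(\tilde f_\lambda)+\mathbb E\mathcal M(\tilde f_\lambda)\lesssim1/m$.*

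*(ii) With probability at least $1-C/m$, for every $\mu>0$ and every nondecreasing $\pi:\mathbb R\to\mathbb R$,*
$$\mathcal M(\pi\circ f_\mu)\ge1/128,\qquad\mathcal D(\pi\circ f_\mu)\ge1/512 .$$

**Proof.** Let $N=m^3$ and $\eta=1/(512m^2)$. Take *isolated points* $e_1,\dots,e_N$ and the pair $x^\pm=\sqrt{1-\tau^2}\,e_{N+1}\pm\tau e_{N+2}$. For a suitable $\tau$, the kernel on these points is $e^{-2}+(1-e^{-2})K_0$. Here $K_0$ has unit diagonal, $K_0(x^+,x^-)=1-2\eta$, and all other entries are zero.

Adding a constant to a kernel only shifts the scores, and scaling it only reparametrizes $\lambda$ and $\mu$. We may therefore use $K_0$.

Give $x^+$ mass $3/8$ and $x^-$ mass $1/8$, and spread the rest uniformly over the isolated points. Let $f_\rho$ equal $3/4$, $1/4$ and $1/2$, respectively. Nonzero differences of $f_\rho$ are at least $1/4$, so
$$\mathcal M(f)\le4\mathcal D(f)\quad\text{for every }f.\tag{9}$$

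(i) The Gram matrix $\mathbf K_d$ of the distinct sampled points is invertible. As $\lambda\to0$, (3) shows that $\tilde f_\lambda+b$ converges to an interpolant of their mean labels $\bar y$, with
$$b=\frac{\mathbf1^T\mathbf K_d^{-1}\bar y}{\mathbf1^T\mathbf K_d^{-1}\mathbf1}.$$
The entries of $\mathbf K_d^{-1}\mathbf1$ are $1$, except that they are $1/(2-2\eta)$ at $x^\pm$ when both are sampled. All limiting predictions therefore lie in $[0,1]$. At unsampled isolated points they equal $b$.

With probability $1-O(1/m)$, no isolated point is repeated and each of the three groups has at least $m/16$ observations. Conditionally on such inputs, the predictions at $x^\pm$ and at unsampled isolated points have mean square error $O(1/m)$. The sampled isolated points have mass at most $m^{-2}$. Hence the limiting expected excess risk is $O(1/m)$. There are finitely many possible samples, so the same holds for small $\lambda$. Now apply (9).

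(ii) Let $\nu=n_++n_-$ and $\Delta=n_+-n_-$, where $n_\pm$ count the copies of $x^\pm$. Let $\bar y_c$ be the mean label of these $\nu$ observations, and $\bar y_o$ that of the remaining $n_o$. With probability $1-O(1/m)$, no isolated point is repeated and
$$n_-,n_o\ge1,\qquad\Delta\ge m/8,\qquad\bar y_c-\bar y_o\ge1/16 .$$
Fix such a sample and any $\mu$. The function $f=f_\mu$ vanishes at unsampled isolated points. We show that $f(x^-)<0<f(x^+)$ is impossible.

Let $r$ now be the CLSRRank residual. The optimality conditions are $\Theta^2\alpha=\mathbf Kr$ and $\sum_jr_j=0$. Put $s_j=\pm1$ at $x^\pm$. Summing only over the $\nu$ observations of the pair, define
$$a=\sum\alpha_j,\qquad d=\sum s_j\alpha_j,\qquad S=\sum r_j,\qquad W=\sum s_jr_j .$$
With $k=1-\eta$, we have $f(x^\pm)=ka\pm\eta d$, and $\Theta^2\alpha_j=kS+\eta s_jW$ on the pair. Consequently,
$$\Theta^2(\nu a-\Delta d)=kS(\nu^2-\Delta^2),\qquad\Theta^2(\nu d-\Delta a)=\eta W(\nu^2-\Delta^2).\tag{10}$$

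Suppose that $f(x^-)<0<f(x^+)$. Then $k|a|<\eta d$, so $d>0$ and $\nu|a|\le\Delta d/2$. By (10), $S<0<W$. The residuals at $x^-$ sum to $(S-W)/2<0$. Since the labels are nonnegative and $f(x^-)<0$, this forces $b>0$.

At an isolated sample point, $\Theta^2\alpha_j=r_j=y_j-\alpha_j-b$. These residuals sum to $-S$, so
$$-\frac S{\Theta^2}=\frac{n_o(\bar y_o-b)}{1+\Theta^2}.$$
It follows that $b<\bar y_o$ and $-S/\Theta^2\le m$. The first identity in (10) gives $\Delta d/2\le m^3$. Thus $d\le16m^2$ and $f(x^+)<2\eta d\le1/16$.

On the other hand, $S<0$ means
$$\nu(\bar y_c-b)<n_+f(x^+)+n_-f(x^-)\le\nu f(x^+).$$
Hence $f(x^+)>\bar y_c-\bar y_o\ge1/16$, a contradiction.

One of $x^\pm$ is therefore reversed or tied against every unsampled isolated point. This remains true after applying $\pi$. The unsampled isolated points have mass at least $1/4$, so
$$\mathcal M(\pi\circ f)\ge2\cdot\tfrac18\cdot\tfrac14\cdot\tfrac14\cdot\tfrac12=\tfrac1{128}.$$
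The bound on $\mathcal D$ follows from (9). ∎

### 4.2. The zero-sum constraint

One linear constraint removes the factor $1+1/(m\lambda^2)$ from Theorem 1.

**Theorem 4.** *Assume (1), $m\ge15$ and $\lambda\ge64/m$. Then*
$$\mathbb E\mathcal D(f^0_{\lambda^2/2})\le\max\Big\{9,\frac3{8\sigma^2}\Big\}\,\mathbb E\mathcal D(\tilde f_\lambda).$$

**Proof.** For $t\ge0$,
$$\Big(\frac t{t^2+\Lambda^2}\Big)^2\le\frac{3/2}{(t+\Lambda)^2}.$$
By Lemma 1, the variance of $f^0_{\lambda^2/2}$ is therefore at most $\frac38\mathbb EV$.

For the bias, apply (4) with $\zeta=\mathrm i\Lambda$ to $n=m+1$ noiseless observations. Since $\operatorname{Re}G(\mathrm i\Lambda)=I-H^0$, (6) gives $|G(\mathrm i\Lambda)_{jj}|\ge7/8$. Also $\|G(\mathrm i\Lambda)y\|^2\le2\|Gy\|^2$. Hence $\sum_j|c_j|^2\le3\|r\|^2$, where $r$ is the LSRRank residual.

The number $\operatorname{Re}c_j$ is the test error of the zero-sum estimator with intercept $\operatorname{Re}b^{(j)}$. By Lemma 4, the bias is at most $9B$. Conclude with (5). ∎

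In particular, the constrained method attains the bound for LSRRank in Corollary 2. The constraint has a cost, however, because the additional direction can carry the signal.

**Proposition 1.** *For $m\ge m_0$, there are a Mercer kernel on a finite set, a distribution with $\sigma^2=3/16$, and $\mu_*>0$ such that $\mathbb E\mathcal D(f_{\mu_*})\lesssim1/m$, whereas $\mathcal D(\tilde f_\lambda)\ge1/16$ and $\mathcal D(f^0_\mu)\ge1/16$ for all samples and all parameters.*

**Proof.** Take the uniform distribution on $N=2m^5$ points. Let $s=1$ on half of them and $s=-1$ on the rest. Use binary labels with $f_\rho=\frac12+\frac s4$, and put
$$K_1(x,x')=s(x)+s(x')+N+1_{\{x=x'\}} .$$
Its quadratic form at $v$ is at least $\|v\|^2-\langle v,s\rangle^2/N\ge0$. Dividing by $N+3$ normalizes it and only rescales the parameters, so we work with $K_1$.

Up to a constant, $\sum_j\alpha_jK_1(\cdot,x_j)$ equals $as+\sum_j\alpha_j1_{\{x_j\}}$, where $a=\sum_j\alpha_j$. If $a=0$, it is constant off the sample. Its excess risk is then at least $\frac12(\frac12-\frac mN)^2\ge\frac1{16}$.

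For CLSRRank take $\Theta=1$. Comparison with $\alpha=0$ gives $\|\alpha\|^2\le m$, so the scores above are always bounded by $2m$. Let $\mathbf s=(s(x_j))_j$. If no input is repeated, minimizing over $P\alpha$ leaves the objective $\frac12\|P(y-a\mathbf s)\|^2+a^2/m$. Thus
$$a=\frac{\langle P\mathbf s,y\rangle}{\|P\mathbf s\|^2+2/m}.$$
When also $\|P\mathbf s\|^2\ge m/2$, the conditional mean of $(a-\frac14)^2$ is $O(1/m)$. The excluded events have probability at most $m^2/N+Ce^{-cm}$, and the sampled points have mass at most $m/N$. Both contribute $O(1/m)$ to the expected excess risk. ∎

## 5. Conclusion

For bounded Mercer kernels and nondegenerate label noise, we determined the worst-case least square risk of CLSRRank in terms of the risk and parameter of LSRRank. The loss factor is $1+1/(m\lambda^2)$ until the risk reaches constant order. On the Gaussian source classes of Corollary 2, this halves the learning exponent. Neither regularizer dominates the other, and both the loss and the gain exhibited here come from the unconstrained sum of the coefficients.

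We have not determined the exact comparison for clipped scores or for misranking error. We also do not know whether the separation in Theorem 3 occurs for a fixed Gaussian kernel on a fixed compact domain.
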